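\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{The size of bootstrap tests for subspace dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number $k$ of signal components in principal component analysis can be tested by resampling from a fitted distribution that obeys the null hypothesis. The usual justification needs a fixed dimension $p$ and well separated signal eigenvalues. We determine the size of the test without these conditions. For the normal version of the bootstrap, with $p\to\infty$, $p=O(n)$ and $k=o(p)$, the largest rejection probability over all covariance matrices with at most $k$ signal components is
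$\Phi(k^4/(54n^2p)-z_\alpha)+o(1)$.
The test thus tolerates arbitrarily weak signals, although the bootstrap is inconsistent for them. When $p$ is proportional to $n$, it is uniformly valid if and only if $k=o(n^{3/4})$. Over-rejection requires the $k$ components to explain at least two thirds of the variance, and this fraction is sharp. For the nonparametric rotation bootstraps in elliptical models of fixed dimension, the worst-case asymptotic size approaches the nominal level as $k/p\to0$. It approaches one if $k/p$ stays above $2/3$ and $p-k\to\infty$.
\end{abstract}

\section{Introduction}

Linear dimension reduction starts with a decision on how many components to keep. In principal component analysis (PCA) this is often made by testing, for $k=0,1,\dots$, whether the $p-k$ smallest eigenvalues of the covariance matrix are equal. The limiting null distribution of the test statistic is the same as if the noise subspace were known. To account for its estimation, \citet{NOT} proposed to resample from a fitted distribution for which the null hypothesis holds. Their theory concerns fixed $p$ and fixed, separated signal eigenvalues, where the bootstrap and asymptotic tests agree in the limit. Their simulations suggest that the bootstrap is conservative when $k$ exceeds the true dimension or when $p/n$ is not small.

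The bootstrap is needed most when the noise subspace is hard to estimate. It is then natural to ask
\begin{itemize}
\item[(i)] whether the test keeps its level for all signal strengths, and
\item[(ii)] if not, exactly when it fails.
\end{itemize}
Consistency arguments cannot answer these questions, because weak signal eigenvalues cannot be estimated accurately enough. The sign of the bootstrap error must be found. We show that the error has two parts. The fitted signal eigenvalues are too large, which makes the test conservative. Resampling spreads them out again, which makes it liberal. Balancing the two gives the size of the test.

The effect of the signal eigenvalues on the mean of the test statistic goes back to \citet{Lawley}. For growing $p$, asymptotic tests were given by \citet{Schott} and \citet{Virta} for a fixed number of diverging signal eigenvalues, and by \citet{PLY} for a fixed number of them above the detection threshold. \citet{Tyler83} and \citet{BV} studied weak signals for fixed $p$. These papers do not treat the bootstrap.

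Bootstrap tests for covariance structures were developed by \citet{BS}, and a constrained bootstrap for rank hypotheses by \citet{PD}. The difficulties caused by tied eigenvalues or by too small a rank are discussed in \citet{Duembgen} and \citet{CF}. In high dimensions, \citet{EKP} showed that the ordinary bootstrap can fail for eigenvalues. \citet{LBA} proved consistency of a parametric bootstrap for linear spectral statistics, and \citet{DHX} use a multiplier bootstrap for the spectral edge to count signal components. We know of no earlier result on the worst-case size of the null-constrained bootstrap test in PCA.

Section 2 describes the test. Section 3 gives its rejection probability and size in growing dimension, together with a modification that removes the liberal part of the error. Section 4 draws the consequences for the two nonparametric strategies of \citet{NOT}. The proofs are in the Appendix.

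We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$, with $\alpha\in(0,1)$ fixed. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $a\lesssim b$ means $a=O(b)$.

\section{The model, null hypothesis and bootstrap test}

Consider a random sample of size $n+1$ from $N_p(\mu,\Sigma)$. The null hypothesis is that the signal dimension is at most $k$:
\[
H_k:\quad \mbox{the eigenvalues of $\Sigma$ are proportional to } d_1\ge\dots\ge d_k\ge1,\dots,1 .
\]
Everything below is invariant under shifts, rotations and rescaling, so we take $\Sigma=\diag(d_1,\dots,d_k,1,\dots,1)$. Write
\[
r=p-k\ge2,\qquad N=n-k\ge2,\qquad s=\sqrt{r/N}.
\]
Let $S$ be the centered matrix of sums of squares and products, divided by $N$. Let $l_1\ge\dots\ge l_p$ be its eigenvalues and $\bar l$ the mean of the $r$ smallest. The test statistic is
\[
J=\frac1{2s^2}\sum_{j>k}\left(\frac{l_j}{\bar l}-1\right)^2 .
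\]
Thus $J=NT_k/(2\bar l^2)$, where $T_k$ is the variance of the $r$ smallest eigenvalues. This is the studentized form of the statistic in \citet{NOT}. We first consider the normal version of their strategy PCA-I.

\medskip
{\bf Bootstrap strategy PCA-N:} {\it
\begin{enumerate}
\item Compute $\hat d_i=l_i/\bar l$, $i=1,\dots,k$.
\item Draw a sample of size $n+1$ from $N_p(0,\diag(\hat d_1,\dots,\hat d_k,1,\dots,1))$ and compute its statistic $J^*$.
\item Reject $H_k$ if $J$ exceeds the $(1-\alpha)$-quantile of $J^*$ given the data.
\end{enumerate}}

We denote the rejection probability by $P(d)$ and the size of the test by
\[
a(n,p,k)=\sup_{d_1\ge\dots\ge d_k\ge1}P(d).
\]

\section{The bootstrap test in growing dimension}

\subsection{Three expansions}

Throughout Section 3 we assume that $r\to\infty$ and $r=O(N)$. The case $r/N\to0$ is included. For $v\in\mathbb R^k$ define the signal strengths $\theta_i=\theta_i(v)=(v_i-1)/s$. A sequence of vectors $v$ is called \emph{admissible} if
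\begin{itemize}
\item[(C1)] $k=o(r)$ and $\min_i\theta_i\ge-o(1)$, or
\item[(C2)] $k=O(r)$, $k=o(N)$ and $\min_i\theta_i\to\infty$.
\end{itemize}
If $k=o(p)$, every sequence $d$ in the null hypothesis is admissible. Put
\[
f(\theta)=\begin{cases}1-\theta^2/2,&\theta\le1,\\ 1/(2\theta^2),&\theta>1,\end{cases}
\qquad
\psi(\theta)=\begin{cases}2+s,&\theta\le1,\\ \theta+1/\theta+s,&\theta>1,\end{cases}
\]
and $\psi_i=\psi(\theta_i)$, $\beta_i=1/\psi_i$. The function $\psi$ is the familiar location of a spiked sample eigenvalue \citep{BaikS,Paul} in our units. Define
\[
\Lambda(v;y)=\sum_{i=1}^k f\Big(\frac{v_i/y-1}{s}\Big),\qquad \varphi(\Lambda)=\frac{\Lambda}{1+2\Lambda/r},
\]
\[
\Delta_-(v)=\sum_{i=1}^k\{f(\theta_i)-f(\psi_i)\},\qquad
\Delta_+(v)=\frac1{2r}\Big\{\sum_{i=1}^k(\beta_i^2+s\beta_i)\Big\}^2 .
\]
For $\theta\ge1$ we have $-f'(\theta)=\theta^{-3}$ and $\psi(\theta)-\theta=1/\theta+s$. It follows that
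\begin{equation}\label{key}
\beta_i^4+s\beta_i^3\ \le\ f(\theta_i)-f(\psi_i)\ \lesssim\ \beta_i^4+s\beta_i^3 ,
\end{equation}
and the first inequality is an asymptotic equality as $\theta_i\to\infty$.

Let $\xi_1\ge\dots\ge\xi_k$ be the eigenvalues of the upper left $k\times k$ block of $S$, the unobserved sample covariance matrix of the true signal. In the first two lemmas we condition on $\xi$.

\begin{lemma}\label{L1}
For admissible $\xi$ we have $\bar l=1+o_P(s)$ and
\[
J=J_0-\varphi(\Lambda(\xi;\bar l))+o_P(1+\Delta_-(\xi)),
\]
where $J_0-(r+1)/2\to_d N(0,1)$.
\end{lemma}

This is a form of Lawley's correction that allows many signal components, including undetectable ones. The next lemma describes the effect of fitting the model, and the third the effect of sampling from it.

\begin{lemma}\label{L2}
For admissible $\xi$ we have $\theta_i(\hat d)=\psi(\theta_i(\xi))(1+o_P(1))$ uniformly in $i$, and
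\[
\Lambda(\hat d;1)=\Lambda(\xi;\bar l)-(1+o_P(1))\Delta_-(\xi).
\]
\end{lemma}

\begin{lemma}\label{L3}
If $d$ is admissible, then $\xi$ is admissible in probability and $\Delta_\pm(\xi)=(1+o_P(1))\Delta_\pm(d)$. If also $\min_i\theta_i(d)\ge3/2$, then
\[
\Lambda(\xi;\bar l)=\Lambda(d;1)+\frac{1+o_P(1)}{2r}\Big\{\sum_{i=1}^k\frac{d_i}{\theta_i(d)^2}\Big\}^2+o_P(1+\Delta_-(d)).
\]
\end{lemma}

\subsection{The rejection probability}

\begin{theorem}\label{T1}
For every admissible sequence $d$ in $H_k$, with $\Delta_\pm=\Delta_\pm(d)$,
\[
P(d)=\Phi\big(\Delta_+-\Delta_--z_\alpha+o(1+\Delta_++\Delta_-)\big)+o(1).
\]
\end{theorem}

Suppose, for example, that $k$ is fixed and that the true dimension is $q<k$, with $\theta_q\to\infty$. Then
\[
P(d)=\Phi\Big(-z_\alpha-(k-q)\Big\{1-\frac1{2(2+s)^2}\Big\}\Big)+o(1).
\]
The bootstrap is inconsistent here, but it errs on the safe side, as in the simulations of \citet{NOT}.

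The theorem also shows what the bootstrap gains. Let $p=n$, $k\sim n^{1/2}$ and $d_i=n^{1/5}$. Then $\Delta_\pm\to0$ and $P(d)\to\alpha$. The shift in Lemma~\ref{L1}, on the other hand, is of order $n^{1/10}$, so the test calibrated by $J_0$ rejects with probability tending to zero.

\subsection{The size of the test}

Let $\varrho=\sum_{i\le k}d_i/(r+\sum_{i\le k}d_i)$ be the proportion of the total variance explained by the first $k$ population components.

\begin{theorem}\label{T2}\ 
\begin{itemize}
\item[(i)] If $d$ is admissible and $\limsup\varrho<2/3$, then $\limsup P(d)\le\alpha$.
\item[(ii)] For all sequences $N,r$ and every $\varrho_0\in(2/3,1)$, there are $k$ and admissible $d$ with $\varrho\to\varrho_0$ and $P(d)\to1$.
\item[(iii)] If $\liminf k/p>2/3$, then $a(n,p,k)\to1$.
\end{itemize}
\end{theorem}

Our main result gives the worst case over all signal strengths.

\begin{theorem}\label{T3}\ 
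\begin{itemize}
\item[(i)] If $k=o(p)$, then
\[
a(n,p,k)=\Phi\Big(\frac{k^4}{54\,n^2p}-z_\alpha\Big)+o(1).
\]
\item[(ii)] For arbitrary $k$, the condition $k^4=o(N^2r)$ is necessary for $a(n,p,k)\to\alpha$. If $\liminf r^3/N^2>0$, it is also sufficient.
\end{itemize}
\end{theorem}

In particular, if $p-k$ and $n-k$ are both of order $n$, the test is uniformly valid if and only if $k=o(n^{3/4})$. For $p=n$ and $\alpha=0.05$, the limiting size is $0.052$ when $k\sim n^{3/4}$ and $0.44$ when $k\sim3n^{3/4}$. At this boundary the worst case is attained by equal and strong signals, $d_i=1+3r/k$.

\begin{remark}
The proof of Theorem~\ref{T1} conditions on the observed signal. The theorem therefore holds, with $\xi$ in place of $d$, for any signal that is independent of the normal noise and has admissible $\xi$. The same is true of the upper bound in Theorem~\ref{T3}(i). The signal may be heavy-tailed or serially dependent.
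\end{remark}

\subsection{A bootstrap with fixed signal}

The term $\Delta_+$ comes from drawing a new signal, and this step can be omitted.

\medskip
{\bf Bootstrap strategy PCA-F:} {\it
\begin{enumerate}
\item Keep the scores of all observations on the first $k$ sample principal components.
\item Replace the other scores by independent $N(0,\bar l)$ variables and compute $J^*$.
\item Reject as in PCA-N.
\end{enumerate}}

\begin{theorem}\label{T4}
For admissible $d$, the rejection probability of PCA-F is at most $\alpha+o(1)$, and it tends to $\alpha$ if $\Delta_-(d)\to0$. In particular, the size tends to $\alpha$ whenever $k=o(p)$.
\end{theorem}

\section{The rotation bootstraps in fixed dimension}

Let now $p$ and $k\le p-2$ be fixed. The observations are distributed as $\Sigma^{1/2}z+\mu$, where $z$ has a fixed spherical distribution with covariance matrix $I_p$ and finite fourth moments. We use the two strategies of \citet{NOT} with the sample covariance matrix.

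In PCA-I, the standardized residuals are resampled, rotated by independent Haar orthogonal matrices, and transformed to have the fitted null covariance matrix. In PCA-II, the centered observations are resampled, and the last $r$ principal component coordinates of each are rotated by an independent Haar matrix. The test statistic may be $J$ or $T_k$.

\begin{theorem}\label{T5}
For both strategies, $\sup_{\Sigma\in H_k}\mathbb P(\mbox{reject})$ converges as $n\to\infty$ to $a_\infty(p,k):=\lim_n a(n,p,k)$. Moreover, as $p-k\to\infty$,
\[
a_\infty(p,k)\to\begin{cases}\alpha,&\mbox{if } k/p\to0,\\ 1,&\mbox{if }\liminf k/p>2/3.\end{cases}
\]
\end{theorem}

This matters for the order of testing. A bottom-up strategy begins with the small values of $k$ for which the bootstrap is reliable. A top-down strategy passes through values for which its size can be close to one, however large the sample.

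\section{Final remarks}

The bootstrap test for the PCA dimension needs no lower bound on the signal strength. Its validity is limited by the number of signal components, and Theorem~\ref{T3} gives a necessary and sufficient condition when $r$ lies between the orders $N^{2/3}$ and $N$.

Some cases are not settled here. If $r=o(N^{2/3})$ and $k/p$ has a limit in $(0,2/3)$, our results cover only signals satisfying (C2). The results for growing $p$ concern normal noise and the studentized statistic, while PCA-I and PCA-II are treated only for fixed $p$. We have not considered robust scatter matrices, or the tests based on fourth order blind identification and sliced inverse regression.

\section{Appendix}

\subsection{Preliminaries}

It suffices to argue along subsequences, so we assume that $s$ converges. The letter $K$ denotes constants that depend only on the bounds for $s$ and $k/r$. By conditioning, a result for all admissible deterministic sequences also holds for random sequences that are admissible in probability.

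Let $\Xi=\diag(\xi)$, and let $G=(G_1,G_2)$ be an independent $r\times n$ standard normal matrix, with $G_1$ of size $r\times k$. By orthogonal invariance we may take $S=\mathcal X\mathcal X'$, where $\mathcal X$ has the row blocks $(\Xi^{1/2},0)$ and $G/\sqrt N$. Then $S$ has the same nonzero eigenvalues as
\[
Y=\mathcal X'\mathcal X=Y_0+G'G/N,\qquad Y_0=\diag(\Xi,0).
\]
Put $C=G_2G_2'/N$, $M(z)=zG_1'(z-C)^{-1}G_1/N$ and $H=(Y-z)^{-1}$. Taking Schur complements gives
\begin{equation}\label{schur}
H_{11}=(\Xi-z+M(z))^{-1},\qquad \det(S-z)=\det(C-z)\det(\Xi-z+M(z)),
\end{equation}
where $H_{11}$ denotes the upper left $k\times k$ block.

Let $c_1\ge\dots\ge c_r$ be the eigenvalues of $C$, let $\bar c$ be their mean, and let $J_0=\sum(c_j/\bar c-1)^2/(2s^2)$. We use three known facts.
\begin{itemize}
\item[(F1)] The singular values of an $a\times b$ standard normal matrix, $a\le b$, lie within $\sqrt a+x$ of $\sqrt b$ with probability at least $1-2e^{-x^2/2}$ \citep{DS}.
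\item[(F2)] The empirical distribution of $(c_j-1-s^2)/s$ converges in probability to a law whose support has right endpoint $2$. For $z=1+s^2+s(y+1/y)$, with $|y|>1$ and $y$ non-real or positive, $N^{-1}\tr z(z-C)^{-1}=(s^2+s/y)(1+o_P(1))$ \citep{MP,BY}.
\item[(F3)] $J_0-(r+1)/2\to_dN(0,1)$ \citep{LW,BD}.
\end{itemize}

We combine Gaussian integration by parts with the Poincar\'e inequality, as in \citet{Hachem}. To localize, let $\mathcal G$ be the event in (F1) with $x=r^{1/4}$ for the normal matrices involved. Let $\chi=(1-\operatorname{dist}(\cdot,\mathcal G))_+$, with Frobenius distance. In the proofs of Lemmas~\ref{L1} and~\ref{L3}, $\E$ denotes expectation with weight proportional to $\chi$. On the support of $\chi$,
\[
\|G_1\|\le K\sqrt r,\quad\|G\|\le K\sqrt N,\quad \|C-I\|\le Ks,\quad\|C\|\le(1+s)^2+o(s).
\]
The Poincar\'e inequality for $\chi F$ gives the following.
\begin{itemize}
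\item[(P)] If $\|\nabla F\|_F\lesssim\delta$ and $|F|\lesssim r^2\delta$ on the support of $\chi$, then $\E|F-\E F|^2\lesssim\delta^2$.
\end{itemize}
Finally, for admissible $v$ and $y=1+o(s)$,
\begin{equation}\label{sens}
\Lambda(v;y)=o(r),\qquad |\partial_y\Lambda(v;y)|\lesssim s^{-1}\sum_i(\beta_i^3+s\beta_i^2)=o(r/s).
\end{equation}
Hence $\varphi'=1+o(1)$ at all the arguments that occur.

\subsection{Proofs of the lemmas}

{\bf Proof of Lemma~\ref{L1}.}
Fix a large constant $\ell$ and put $L=8\ell$,
\[
\Gamma=\{z:|z-1|=\ell s\},\qquad \mathcal A=\{z:\ell s/2\le|z-1|\le2\ell s\}.
\]
As $s$ converges, $\ell$ can be chosen so that eventually $|z|\ge1/2$ on $\mathcal A$. Implied constants may depend on $\ell$, but $K$ does not.

In Steps 1--3 we assume that all $\theta_i(\xi)\ge L$. With $a_i=1/(\xi_i-1)$, admissibility gives $s\sum a_i=o(r)$ and $\sum a_i^2=o(N)$. Define
\[
m(\omega)=\sum_i\frac1{\xi_i-\omega},\qquad t(\omega)=1-\frac1\omega+\frac{m(\omega)}N .
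\]
On the disc $|\omega-1|\le2\ell s$ we have $m/N=o(s)$. By Rouch\'e's theorem, $t$ has exactly one zero $\omega_0$ there. It is real, $\omega_0\le1$, $\omega_0=1+o(s)$, and $h:=1/t'(\omega_0)\to1$. Also $|t|\ge s/K$ on $\mathcal A$.

\emph{Step 1: a contour formula.}
On $\mathcal A$ we have $\|M(z)\|\le Ks$. Thus $\Xi-z+M(z)=(\Xi-I)(I+E(z))$ with $\|E(z)\|\le1/2$, and $F(z)=\tr\log(I+E(z))$ is analytic on $\mathcal A$. By \eqref{schur}, $S$ has no eigenvalue in $\mathcal A$ and exactly $r$ inside $\Gamma$. These are the $r$ smallest, since $l_k\ge\xi_k$. For $g(z)=(z-1)^b$, $b=1,2$,
\begin{equation}\label{contour}
D_b:=\sum_{j>k}g(l_j)-\sum_jg(c_j)=-\frac1{2\pi\mathrm i}\oint_\Gamma g'(z)F(z)\,dz .
\end{equation}
The gradients of $F$ in $G_1$ and $G_2$ are
\[
2z(z-C)^{-1}G_1H_{11}/N\quad\mbox{and}\quad 2z(z-C)^{-1}G_1H_{11}G_1'(z-C)^{-1}G_2/N^2 .
\]
Their norms are $O(\|H_{11}\|_F/\sqrt N)=o(1)$. So (P) gives $D_b-\E D_b=o_P(s^b)$.

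\emph{Step 2: the mean of the resolvent.}
For $z\in\Gamma$ put
\[
X=GH/\sqrt N,\qquad \tilde H=I-GHG'/N,\qquad u=1+\tr H/N,\qquad w=\tr\tilde H/N .
\]
The matrix $\tilde H$ is the lower right $r\times r$ block of $-z(S-z)^{-1}$. Also $\tr H=\tr(S-z)^{-1}-(N-r)/z$. Therefore
\[
\|H\|+\|\tilde H\|\lesssim1/s,\qquad \|X\|_F^2\lesssim r/s^2=N,\qquad |w|\le Ks,\qquad |u|\lesssim s .
\]
The first $k$ columns of $X$ form $z(z-C)^{-1}G_1H_{11}/\sqrt N$. So for $i\le k$ the diagonal entry $H_{ii}$ and the column $Xe_i$ are $O(a_i)$. We have $\nabla u=-2XH/N^{3/2}$ and $\nabla w=-2\tilde HX/N^{3/2}$. By (P), $u$ and $w$ have standard deviations $O(1/(Ns))=O(s/r)$.

Integration by parts in the $i$th column of $G$ gives, for $i=1,\dots,n$,
\begin{equation}\label{ibp}
1-((Y_0)_{ii}-z)\E H_{ii}=\E(G'GH)_{ii}/N=\E(wH_{ii})-\E(X'X)_{ii}/N+\epsilon_i .
\end{equation}
The term $\epsilon_i$ comes from $\nabla\chi$. It is $O(e^{-\sqrt r/2}a_i/\sqrt N)$ for $i\le k$, and its sum over any set of indices is $O(e^{-\sqrt r/2})$.

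Let $\hat\omega=z-\E w\in\mathcal A$. Use \eqref{ibp} first for a single $i\le k$, then summed over $i>k$, and then summed over all $i$. In the second sum $N^{-1}\sum_{i>k}H_{ii}$ is bounded, and in the third $\tr(G'GH)/N^2=s^2-w$. We obtain
\begin{gather*}
\E H_{ii}=\frac1{\xi_i-\hat\omega}+O\Big(\frac{a_i^2s}r\Big),\qquad
\frac1N\sum_{i>k}\E H_{ii}=-\frac1{\hat\omega}+O\Big(\frac sr\Big),\\
\E w\,\E u=s^2+O(s^2/r).
\end{gather*}
Hence $\E u=t(\hat\omega)+O(s/r)$ and $z=\zeta(\hat\omega)+O(s/r)$, where $\zeta(\omega)=\omega+s^2/t(\omega)$.

Since $|s^2/t|\le Ks$ on $\mathcal A$, Cauchy's estimate gives $|\zeta'-1|\le1/2$ within distance $2Ks$ of $z$, if $\ell$ is large. So $\zeta(\omega)=z$ has a unique solution $\omega(z)$ in that disc. It is analytic in $z$, and $\hat\omega=\omega(z)+O(s/r)$. Thus
\begin{equation}\label{Hii}
\E H_{ii}=(\xi_i-\omega(z))^{-1}+O(a_i^2s/r),\qquad i\le k .
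\end{equation}

\emph{Step 3: strong signals.}
As $\partial F/\partial\xi_i=H_{ii}-a_i$, equations \eqref{contour} and \eqref{Hii} and an integration by parts along $\Gamma$ give
\[
\frac{\partial\,\E D_b}{\partial\xi_i}=\operatorname*{Res}_{\omega=\omega_0}\frac{g(\zeta(\omega))}{(\xi_i-\omega)^2}+O\Big(\frac{a_i^2s^{b+1}}r\Big).
\]
Let $\Omega(t)=\omega_0+ht+\dots$ be the local inverse of $t(\omega)$. Then $\partial\Omega/\partial\xi_i=\Omega'/\{N(\xi_i-\Omega)^2\}$. The residue above is therefore the $\xi_i$-derivative of
\[
\frac N{b+1}\operatorname*{Res}_{t=0}\Big(\Omega(t)-1+\frac{s^2}t\Big)^{b+1}
=\begin{cases}r(\omega_0-1),&b=1,\\ r(\omega_0-1)^2+rs^2h,&b=2.\end{cases}
\]
Integrate along the path $1+(\xi_i-1)/\tau$, $0<\tau\le1$, on which all the bounds are uniform. As $\tau\to0$ we have $F\to0$, $\omega_0\to1$ and $h\to1$. The accumulated error is $O(s^{b+1}\sum a_i/r)=o(s^b)$. With $\delta=\bar c-1=O_P(s/r)$, it follows that
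\[
\bar l=\omega_0+\delta+o_P(s/r),\qquad J\bar l^2=J_0\bar c^2+r(h-1)/2+o_P(1).
\]
Since $J_0=r/2+O_P(1)$, the terms in $\delta$ cancel up to $o_P(1)$, and
\[
J=J_0-r/2+rh/(2\omega_0^2)+o_P(1).
\]
Now $\omega_0^2/h=1+\omega_0^2m'(\omega_0)/N=1+2\Lambda(\xi;\omega_0)/r$. Hence
\begin{equation}\label{strong}
J=J_0-\varphi(\Lambda(\xi;\omega_0))+o_P(1).
\end{equation}

\emph{Step 4: weak signals.}
For general admissible $\xi$, let $\xi_i^L=\max(\xi_i,1+Ls)$, and define $\omega_0$ from $\xi^L$. Let $\kappa$ be the number of coordinates changed. By \eqref{key}, $\kappa\lesssim\Delta_-(\xi)$. Moving from $\xi$ to $\xi^L$ raises all eigenvalues, by a total of $O(\kappa s)$. So along the whole segment
\begin{equation}\label{lbar}
\bar l=\omega_0+O_P((1+\kappa)s/r)=1+o_P(s).
\end{equation}
Under (C2) eventually $\kappa=0$, and \eqref{sens} and \eqref{strong} complete the proof. Assume (C1).

For $z=1+s^2+s(y+1/y)$ with $|y|>1$,
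\begin{equation}\label{M}
M(z)=(s^2+s/y)(I+o_P(1))
\end{equation}
in operator norm, for fixed non-real $y$ and uniformly for real $y\ge1+\varepsilon$. Indeed, for a fixed $r\times r$ matrix $Q$, the Hanson--Wright inequality and a net of the sphere in $\mathbb R^k$ give $\|G_1'QG_1-(\tr Q)I\|=o_P(r\|Q\|)$. Apply this conditionally on $C$ and use (F2). Uniformity follows because $(z-1)M(z)/(zs^2)$ is uniformly Lipschitz in $s/(z-1)$.

Rescale the eigenvalues as $x_j=(l_j-1-s^2)/s$. Interlacing gives $l_{k+1}\le c_1$ and $l_k\ge c_k$. As $k=o(r)$,
\begin{equation}\label{edge}
x_{k+1}\le2+o_P(1),\qquad x_k\ge2-o_P(1).
\end{equation}
Also $x_p\ge-K$, because $l_p^{1/2}\ge\min(\xi_k,c_r)^{1/2}-\|G_1\|/\sqrt N$.

Consider the rescaled spectral measure of $Y$ at $e_i$, for a changed coordinate $i$. By \eqref{schur} and \eqref{M}, its Stieltjes transform at $y+1/y$ is $(\theta_i-y)^{-1}+o_P(1)$, uniformly in $i$ and along the segment. The function $(\theta-y)^{-1}$ is the transform of a law with mean $\theta$. This law has a density on $[-2,2]$ and, if $\theta>1$, an atom of mass $1-\theta^{-2}$ at $\theta+1/\theta$. Its first moment over $[-2,2]$ is thus $-f'(\theta)$. Let $u_j$ be unit eigenvectors of $Y$. Null vectors of $Y$ are orthogonal to $e_i$, and the limit law has no atom at $2$. So \eqref{edge} gives
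\[
\sum_{j>k}x_j(u_j'e_i)^2=-f'(\theta_i)+o_P(1).
\]
For $j>k$,
\[
\frac{\partial J}{\partial l_j}=\frac{l_j-\bar l}{s^2\bar l^2}-\frac{2J}{r\bar l}=O_P(1/s).
\]
Hence $J=r/2+O_P(1+\kappa)$ along the segment, and then $\partial J/\partial l_j=(x_j+o_P(1))/s$. As $\partial l_j/\partial\xi_i=(u_j'e_i)^2$, integration gives
\[
J(\xi)=J(\xi^L)-\sum_{\theta_i<L}\{f(\theta_i)-f(L)\}+o_P(\kappa).
\]
The sum equals $\Lambda(\xi;\bar l)-\Lambda(\xi^L;\bar l)+o_P(\kappa)$. The lemma now follows from \eqref{strong} for $\xi^L$, together with \eqref{sens}, \eqref{lbar} and (F3). \qed

\medskip
{\bf Proof of Lemma~\ref{L2}.}
Write $\theta_i=\theta_i(\xi)$, and note that $\Lambda(\hat d;1)=\Lambda((l_1,\dots,l_k);\bar l)$.

Assume (C1). For real $z>\|C\|$, the number of eigenvalues of $Y$ above $z$ equals the number of positive eigenvalues of $\Xi-z+M(z)$. By \eqref{M}, $l_i>z$ if and only if $\theta_i>y+o_P(s+1/y)$, uniformly in $i\le k$ and $y\ge1+\varepsilon$. Together with \eqref{edge}, this yields
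\[
(l_i-1)/s=\psi_i+o_P(\psi_i-\theta_i)\quad\mbox{uniformly in } i\le k.
\]
As $\bar l=1+o_P(s)$, the first claim follows. The $i$th term of $\Lambda(\xi;\bar l)-\Lambda(\hat d;1)$ is the integral of $-f'$ over an interval that starts at $\theta_i+o_P(1+\theta_i)$ and has length $(\psi_i-\theta_i)(1+o_P(1))$. It therefore equals $\{f(\theta_i)-f(\psi_i)\}(1+o_P(1))$, uniformly in $i$.

Assume (C2). Put $Y_\tau=Y_0+\tau G'G/N$ for $0\le\tau\le1$, and $V=G_1'G_1/N$. Let $l_i(\tau)$, $i\le k$, be the largest eigenvalues of $Y_\tau$, with unit eigenvectors $u_i$. Let $v_i$ consist of the first $k$ coordinates of $u_i$. The eigenvalue equation gives $Gu_i=l_i(l_i-\tau C)^{-1}G_1v_i$. So for almost every $\tau$,
\[
l_i'(\tau)=\|Gu_i\|^2/N=(1+o(1))\Big(\frac{l_i}{l_i-\tau}\Big)^2v_i'Vv_i .
\]
Since $\|V\|\lesssim s^2$, we get $0\le l_i(\tau)-\xi_i\lesssim s^2\xi_i/(\xi_i-1)=o(\xi_i-1)$. This proves the first claim. With $\bar l$ held at its final value,
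\[
\frac d{d\tau}\Lambda(l(\tau);\bar l)=-(1+o_P(1))s^2\sum_iq_i^2\,v_i'Vv_i,\qquad q_i^2=\frac{\xi_i^2}{(\xi_i-1)^3(\xi_i-\tau)^2}.
\]

Let $Q=\sum q_iu_iu_i'$ and $Q_0=\sum q_ie_ie_i'$. For $j\le k$ we have $\|(Y_\tau-\xi_j)e_j\|\lesssim s=o(\xi_j-1)$. Thus $e_j$ has mass $1-o(1)$ on eigenvectors whose eigenvalues are within $o(\xi_j-1)$ of $\xi_j$. These are among the first $k$, since the other eigenvalues are at most $\|C\|$, and they have $q_i=q_j(1+o(1))$. Hence
\[
\|Q-Q_0\|_F^2=2\sum_jq_j(q_j-e_j'Qe_j)=o(\|Q_0\|_F^2).
\]
As $V_{jj}=s^2(1+o_P(1))$ uniformly in $j$,
\[
\sum_i q_i^2v_i'Vv_i=\|(G_1,0)Q\|_F^2/N=(1+o_P(1))s^2\sum_i q_i^2 .
\]
Integrating over $\tau$ shows that $\Lambda$ decreases by $(1+o_P(1))\sum\xi_i/\theta_i^4$. By \eqref{key}, this is $(1+o_P(1))\Delta_-(\xi)$. \qed

\medskip
{\bf Proof of Lemma~\ref{L3}.}
The $\xi_i$ are the eigenvalues of $T=D^{1/2}WD^{1/2}$, where $D=\diag(d)$, $W=ZZ'/N$ and $Z$ is $k\times n$ standard normal. On the support of the cutoff for $Z$ we have $\|W-I\|\lesssim\{(k+\sqrt r)/N\}^{1/2}$. Also $|\xi_i-d_i|\le d_i\|W-I\|$. Under either (C1) or (C2) this gives $\theta_i(\xi)=\theta_i(d)+o(1+\theta_i(d))$ uniformly in $i$, and the first claim follows.

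For the second claim put $a_i=1/(d_i-1)$ and $A=\diag(a)$. Then $d_ia_i\lesssim1/s$ and $s\sum a_i=o(r)$. For complex $y$ with $|y-1|\le s$,
\[
R=(T-y)^{-1}=A^{1/2}(I+E)^{-1}A^{1/2},\qquad\|E\|\le2/3+o(1).
\]
Thus $|R_{ii}|\lesssim a_i$ and $|(RTR)_{ii}|\lesssim a_i/s$. The gradient of $m(y)=\tr R$ is $-2D^{1/2}R^2D^{1/2}Z/N$. Its norm is $O(s^{-1}\|A\|_F/\sqrt N)=o(1/s)$, so $m(y)$ has standard deviation $o(1/s)$ by (P).

Let $b(y)=1-ym(y)/N=1+o(s)$. Integration by parts in $\E(TR)_{ii}$, with $\tr TR=k+ym$, gives
\[
\E\{(d_ib(y)-y)R_{ii}\}=1+d_i\E(RTR)_{ii}/N+O(e^{-\sqrt r/2})=1+O(1/r).
\]
Replacing $b$ by $\E b$ on the left costs $o(1/r)$. Divide by $d_i\E b-y$, sum over $i$, and use the concentration of $m$ again. This gives
\[
m(y)=\sum_i\frac1{d_ib(y)-y}+e(y),\qquad \sup_y\E|e(y)|=o(1/s).
\]
The function $e$ is analytic. By Cauchy's formula, $e=o_P(1/s)$ and $e'=o_P(1/s^2)$ uniformly on $|y-1|\le s/2$.

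Let $\omega_1=1+o(s)$ be the zero of $1-1/\omega+m(\omega)/N$, so that $b(\omega_1)=\omega_1$. Put $\sigma=\omega_1^2m'(\omega_1)$ and $\eta=\sum d_ia_i^2=\sum(a_i+a_i^2)=o(N)$. Evaluating the last display and its derivative at $\omega_1$ gives
\[
\omega_1m(\omega_1)=\sum a_i+o_P(1/s),\qquad
\sigma=\sum a_i^2+\frac{\eta\{\omega_1m(\omega_1)+\sigma\}}{N\omega_1}+o_P(1/s^2).
\]
Hence $\sigma=\sum a_i^2+(1+o_P(1))\eta^2/N+o_P(1/s^2)$. Multiplication by $s^2/2$ gives the claimed expansion for $\Lambda(\xi;\omega_1)$.

Replacing $\xi$ by $\xi^L$ changes $m/N$ by $O(\kappa s/r)$, so $\omega_0-\omega_1=O(\kappa s/r)$. By \eqref{sens} and \eqref{lbar}, we may replace $\omega_1$ by $\bar l$ at a cost of $o_P(1+\kappa)$. \qed

\subsection{Proofs of the theorems}

{\bf Proof of Theorem~\ref{T1}.}
Write $\Lambda=\Lambda(\xi;\bar l)$, and let $\mathcal R$ denote any term that is $o_P(1+\Delta_++\Delta_-)$. Lemma~\ref{L1} and the first part of Lemma~\ref{L3} give $J=J_0-\varphi(\Lambda)+\mathcal R$.

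By Lemma~\ref{L2} and \eqref{key}, $\hat d$ is admissible in probability, $\min_i\theta_i(\hat d)\ge2-o_P(1)$ and $\Delta_-(\hat d)=O_P(\Delta_-)$. We may therefore apply Lemma~\ref{L3} to the bootstrap sample. Together with Lemma~\ref{L2}, it gives
\[
\Lambda(\xi^*;\bar l^*)=\Lambda(\hat d;1)+\Delta_++\mathcal R=\Lambda+\Delta_+-\Delta_-+\mathcal R .
\]
By Lemma~\ref{L1}, the bootstrap critical value is
\[
(r+1)/2+z_\alpha-\varphi(\Lambda)-\Delta_++\Delta_-+\mathcal R .
\]
So the test rejects when $J_0-(r+1)/2>z_\alpha-\Delta_++\Delta_-+\mathcal R$, and (F3) completes the proof. \qed

\medskip
The next two proofs use the following observation.

\begin{lemma}\label{L4}
For fixed $N$ and $r$, the size $a(N+k,r+k,k)$ is nondecreasing in $k$.
\end{lemma}

{\bf Proof.}
Let $d_1\to\infty$ with the underlying normal variables fixed. Then $l_1\to\infty$, and $l_2,\dots,l_p$ converge to the eigenvalues of the Schur complement of the first entry of $S$. This complement is distributed as $S$ in the problem $(n-1,p-1,k-1)$. The same holds in the bootstrap sample, since $\hat d_1\to\infty$ and the other $\hat d_i$ converge.

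The limiting law of $J^*$ has an interval as its support, because $J^*$ is continuous on a connected set of full measure on which the data have a positive density. The critical values therefore converge. Fatou's lemma completes the proof. \qed

\medskip
For equal signals with common strength $\theta\to\infty$ and $d_i=1+s\theta$, we have
\begin{equation}\label{equal}
\Delta_-\sim\frac{kd_1}{\theta^4},\qquad\Delta_+\sim\frac{kd_1}{2r}\,\Delta_- .
\end{equation}

{\bf Proof of Theorem~\ref{T2}.}
(i) We have $\beta_i^2+s\beta_i=(1+s\psi_i)\beta_i^2$. The Cauchy--Schwarz inequality and \eqref{key} give
\[
\Delta_+\le\frac{\sum(1+s\psi_i)}{2r}\,\Delta_- .
\]
For admissible $d$, $\sum(1+s\psi_i)=(1+o(1))\sum d_i+o(r)$. The inequality $\varrho<2/3$ is equivalent to $\sum d_i<2r$. So eventually $\Delta_+\le(1-\varepsilon)\Delta_-$ for some $\varepsilon>0$, and Theorem~\ref{T1} applies.

(ii) Let $c=\varrho_0/(1-\varrho_0)>2$, $\theta=r^{1/8}$, $d_i=1+s\theta$ and $k=\lceil cr/d_1\rceil$. Then $k\le\lceil cr\rceil$ and $k/N\lesssim s/\theta\to0$, so (C2) holds. Also $\varrho\to\varrho_0$. By \eqref{equal}, $\Delta_-\to\infty$ and $\Delta_+/\Delta_-\to c/2>1$. Hence $P(d)\to1$.

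(iii) Choose $c>2$ with $k\ge\lceil cr\rceil$ eventually, and combine the construction in (ii) with Lemma~\ref{L4}. \qed

\medskip
{\bf Proof of Theorem~\ref{T3}.}
Put $\lambda=k^4/(54N^2r)$. We may assume that $\lambda\to\lambda_0\in[0,\infty]$.

(i) Here $N\sim n$ and $r\sim p$. Let $\bar\beta$ be the mean of the $\beta_i$, and let $0<\varepsilon<1$. The Cauchy--Schwarz and Jensen inequalities and \eqref{key} give
\[
\Delta_+\le(1+\varepsilon^{-1})\frac k{2r}\sum\beta_i^4+(1+\varepsilon)\frac{s^2k^2\bar\beta^2}{2r},\qquad
\Delta_-\ge\sum\beta_i^4+sk\bar\beta^3 .
\]
Now $k/r\to0$, and $\max_{\beta\ge0}(c_1\beta^2-c_2\beta^3)=4c_1^3/(27c_2^2)$ for $c_1,c_2>0$. So eventually, for all $d$,
\[
(1+\varepsilon)\Delta_+-(1-\varepsilon)\Delta_-\le\frac{(1+\varepsilon)^6}{(1-\varepsilon)^2}\,\frac{s^4k^4}{54r^3}=\frac{(1+\varepsilon)^6}{(1-\varepsilon)^2}\,\lambda .
\]
Apply Theorem~\ref{T1} to a sequence $d$ that nearly attains the supremum, and let $\varepsilon\to0$. This gives $\limsup a(n,p,k)\le\Phi(\lambda_0-z_\alpha)$.

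For the lower bound, first let $0<\lambda_0<\infty$, and assume only that $k=O(r)$. Take $d_i=1+3r/k$. Then $\theta^4=3r/(2\lambda)\to\infty$ and $k=O(N^{3/4})$, so (C2) holds. By \eqref{equal}, $\Delta_\pm$ are bounded and
\[
\Delta_+-\Delta_-=\lambda\Big(1+\frac k{3r}\Big)\Big(1+\frac kr\Big)+o(1).
\]
Hence $\liminf a(n,p,k)\ge\Phi(\lambda_0-z_\alpha)$. If $\lambda_0=\infty$, use Lemma~\ref{L4} to reduce $k$ so that $\lambda$ has an arbitrarily large finite limit. If $\lambda_0=0$, take the $d_i$ so large that $\Delta_\pm\to0$.

(ii) Suppose that $\lambda_0>0$. By Lemma~\ref{L4} we may assume that $\lambda_0<\infty$. Along a subsequence, either $k=O(r)$ or $k/r\to\infty$. The size stays above $\alpha$ by the preceding bound in the first case, and by Theorem~\ref{T2}(iii) in the second. Conversely, $\lambda\to0$ and $N^2=O(r^3)$ imply $k=o(r)$, so (i) applies. \qed

\medskip
{\bf Proof of Theorem~\ref{T4}.}
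In units of $\bar l$, the bootstrap sample has $\xi^*=\hat d$. By Lemma~\ref{L1}, \eqref{sens} and \eqref{lbar},
\[
J^*=J_0^*-\varphi(\Lambda(\hat d;\omega_0^*))+o_P(1+\Delta_-),
\]
where $0\le1-\omega_0^*\lesssim s\sum\beta_i/r$. By \eqref{key}, \eqref{sens} and Chebyshev's sum inequality,
\[
0\le\Lambda(\hat d;1)-\Lambda(\hat d;\omega_0^*)\lesssim\frac1r\sum\beta_i\sum(\beta_i^3+s\beta_i^2)\le\frac kr\Delta_- .
\]
The proof of Theorem~\ref{T1} now applies, with $\Delta_+$ replaced by a nonpositive term of order $O_P(\Delta_-)$. \qed

\medskip
{\bf Proof of Theorem~\ref{T5}.}
Take any sequence in $H_k$, and pass to a subsequence on which $\sqrt n(d_i-1)\to h_i\in[0,\infty]$. Write $S=\Sigma^{1/2}(I+n^{-1/2}Z_n)\Sigma^{1/2}$. Up to a random multiple of $I$, the limit of $Z_n$ is $\sigma_1^{1/2}Z$ \citep{Tyler82}. Here $\sigma_1=\E\|z\|^4/(p(p+2))$, and $Z$ is symmetric with independent centered normal entries, of variance $2$ on the diagonal and $1$ above it.

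Suppose that exactly $j$ of the $h_i$ are infinite. For bounded $y$, eliminating the first $j$ coordinates from $S-(1+y/\sqrt n)I$ changes the remaining block by
\[
O_P\Big(n^{-1}\max_{i\le j}\frac{d_i}{d_i-1}\Big)=o_P(n^{-1/2}).
\]
So $\sqrt n(l_i-1)\to_P\infty$ for $i\le j$. Up to a common shift, the other $\sqrt n(l_i-1)$ converge jointly to the eigenvalues of the last $p-j$ rows and columns of $\diag(h,0)+\sigma_1^{1/2}Z$. Consequently
\[
(nT_k/\bar l^2,\ \sqrt n(\hat d-1))\to_d(T(h),\hat h),
\]
where both limits are functions of these eigenvalues.

The same elimination shows that the law of $T(h)$ is weakly continuous in $h$, also at infinite values. Its support is an interval, so its $(1-\alpha)$-quantile $c(h)$ is continuous. The limiting eigenvalues have a joint density, so $T(h)\ne c(\hat h)$ almost surely.

For both strategies, the bootstrap population has a covariance matrix with eigenvalues proportional to $(\hat d,1,\dots,1)$. After standardization, it is obtained from the centered empirical distribution of the $z_i$ by an asymptotically orthogonal linear map, followed by an independent random rotation. As $z$ is spherical, this distribution converges in probability to that of $z$ in the Wasserstein distance of order four. The Lindeberg theorem then shows that the preceding argument applies to the bootstrap sample, with the same $\sigma_1$ and with $\hat h$ in place of $h$. Also $\bar l^*/\bar l\to_P1$, so $T_k$ and $J$ lead to the same limit.

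The rejection probability therefore tends to $\mathbb P(T(h)>c(\hat h))$. This depends only on $h/\sigma_1^{1/2}$. By compactness, the size converges to its supremum over $h$, which does not depend on $\sigma_1$. The same argument applies to PCA-N with normal data, so the supremum is $\lim_na(n,p,k)$.

Finally, choose $n=n(p)\ge p$ so large that $|a(n,p,k)-a_\infty(p,k)|\le1/p$, and apply Theorems~\ref{T3}(i) and~\ref{T2}(iii). \qed

\end{document}
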